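# Opinion-aware Influence Maximization for a Random Item

Claude

*Autonomous unpublished manuscript*

**Abstract.** Opinion-aware influence maximization (OIM) seeks at most $k$ seeds among $n$ users so that a cascade reaches many users who like an item and few who dislike it. The opinions are read off $d$-dimensional embeddings of users and items. This paper asks how well OIM can be approximated on average when the network is arbitrary and the item vector is standard Gaussian. We assume that scores are inner products plus user biases, that biases and pairwise cosine similarities of users are nonnegative, and that the neutral zone is at most a constant times the length of every user embedding. We give a polynomial-time algorithm whose expected net spread is within a factor
$$O\Big(\sqrt{\min\{d,\ k\ln(en/k)\}}\Big)$$
of the expected optimum. It learns a shortlist of at most $k$ users before the item is known and prunes it once afterwards. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this factor is optimal up to a constant for every dimension $d\le n$, on directed networks with $k=n^{\Omega(1)}$. Under the same complexity assumption, slightly negative cosines or biases rule out every factor $\mathrm{poly}(k)\cdot n^{o(1)}$.

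## I. Introduction

Influence maximization (IM) [1] selects a few users of a social network whose word of mouth reaches as many others as possible. Reach is not always a benefit, since a user who dislikes a product may harm it. Wang and Wang [2] therefore study opinion-aware influence maximization (OIM). They embed users and items in a common space, threshold the predicted ratings to label users positive, neutral or negative, and maximize the positive spread minus the negative spread.

This objective is a difference of submodular functions, a class with strong inapproximability results [3]. Accordingly, the factor stated for the sandwich algorithm of [2] depends on the data and has no a priori bound. Worst-case analysis, however, lets an adversary choose the opinions together with the network. In the model of [2], one network and one set of user embeddings serve a whole catalog, and the experiments there report averages over randomly sampled items. This raises a question: *how well can OIM be approximated on average over items, and which features of the embedding decide the answer?*

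We answer it for inner-product scores and Gaussian item vectors, with a neutral zone of bounded width relative to the user embeddings. Call an instance *aligned* if no two users have negative cosine similarity and no user has a negative bias. This allows every user to be negative as often as positive, and it includes independent opinions. On aligned instances, the best polynomial-time ratio has order $\sqrt{\min\{d,k\ln(en/k)\}}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The algorithm rests on the following observation. A modular lower bound on an activation probability stops being a lower bound when it is multiplied by a negative opinion. On aligned instances it remains a lower bound *in expectation*, provided that the seed set only grows as opinions improve. Thus one bound serves both positive and negative users. Our contributions are the following.

- We formulate OIM for a random item. (Section III)
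- We give an algorithm with ratio $O(\sqrt{\min\{d,k\ln(en/k)\}})$ for aligned instances with a bounded neutral zone, on every network. (Section IV)
- Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we prove a matching lower bound, logarithm included, on directed networks with $k=n^{\Omega(1)}$. We also show that neither alignment condition can be dropped. (Section V)

## II. Related Work

We review three lines of work and then credit the tools we use.

**Influence Maximization:** Kempe *et al.* [1] obtained a $(1-1/e-\varepsilon)$-approximation under the independent cascade (IC) model. Borgs *et al.* [4] accelerated it by reverse sampling, and it is now achievable in nearly linear time for every budget [5], [6]. These guarantees need nonnegative user weights.

**Opinions and Signed Objectives:** Chen *et al.* [7] let negative opinions arise during the cascade and maximize the positive spread, which remains submodular. Galhotra *et al.* [8] subtract the negative opinions and rule out constant-factor approximation in their model. The algorithm of [2], the closest work to ours, combines the sandwich strategy of Lu *et al.* [9] with the modular bounds of Iyer and Bilmes [3]. Guarantees are known for a submodular function minus a modular cost [10] and, in terms of curvature, for submodular functions that take negative values [11]. The OIM objective belongs to neither class. We know of no earlier approximation ratio for OIM averaged over items.

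**Two-stage Optimization:** In two-stage submodular maximization [12], [13], a shortlist is fixed before a random objective is revealed. Each realized objective there is submodular, whereas ours generally is not.

**Tools:** Online learners were applied to submodular maximization by Streeter and Golovin [14], and building a list by repeatedly sampling a single learner is due to Ross *et al.* [15]. Our correlation argument is an elementary case of the inequalities of Harris [16] and Pitt [17], applied to Cunningham's decomposition of a submodular function [18]. The lower bounds use the PCPs of [19], [20], randomized gap amplification as in [21], and label counting as in red-blue set cover [22].

## III. Problem Formulation

Let $G=(V,E,w)$ be a directed graph with $n\ge2$ users and edge probabilities $w:E\to[0,1]$. Under the IC model, each edge $e$ is live independently with probability $w(e)$, and a seed set $S$ activates the users it reaches along live edges. Let $f_u(S)$ be the probability that $u$ is activated, and let $f(S)=(f_u(S))_{u\in V}$. For opinions $o\in\{-1,0,1\}^V$, the objective of [2] is the *net spread*
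$$I_o(S)=\langle o,f(S)\rangle .$$

Each user has an embedding $h_u\in\mathbb R^d\setminus\{0\}$ and a bias $b_u\in\mathbb R$. For an item $h_p$, the predicted rating of $u$ exceeds the neutral rating by $b_u+\langle h_u,h_p\rangle$. Given a threshold $\tau>0$, we set
$$o_u=\begin{cases}1,& b_u+\langle h_u,h_p\rangle\ge\tau,\\ -1,& b_u+\langle h_u,h_p\rangle\le-\tau,\\ 0,&\text{otherwise.}\end{cases}$$
We draw $h_p\sim\mathcal N(0,I_d)$. The mean and covariance of any other nondegenerate Gaussian can be absorbed into $b_u$ and $h_u$, and our conditions refer to the values after this normalization.

**Definition 1 (Random-item OIM, ROIM).** An instance consists of $G$, the embeddings and biases, $\tau$, and a budget $1\le k\le n$. An algorithm sees the instance and the random item, and returns a set $S'$ with $|S'|\le k$. It has *ratio* $\rho$ if
$$\mathbb E[I_o(S')]\ge \mathrm{OPT}/\rho,\qquad\text{where}\quad \mathrm{OPT}=\mathbb E\Big[\max_{|S|\le k}I_o(S)\Big].$$

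The optimum thus chooses its seeds separately for each item. We allow fewer than $k$ seeds, as in the output specification of the algorithm in [2], although the problem definition there asks for exactly $k$. In particular, a campaign may be cancelled. We treat Gaussian sampling and real arithmetic as elementary operations, since polynomial precision changes the expectations below negligibly.

**Definition 2.** An instance is *aligned* if $\langle h_u,h_v\rangle\ge0$ and $b_u\ge0$ for all $u,v\in V$.

The first condition holds for embeddings with nonnegative coordinates. It also holds for orthonormal embeddings, which give independent opinions.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $z_+=\max\{z,0\}$. Throughout,
$$\theta=\frac{\tau}{\min_u\|h_u\|},\qquad \kappa=\Phi(\theta)(1-\Phi(\theta))\le\frac14,\qquad K=k\ln\frac{en}{k}\ge 1 .$$
There are at most $e^K$ feasible seed sets. For $x\in\mathbb R_{\ge0}^V$, define the *launch value*
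$$\Lambda(x)=\mathbb E[\langle o,x\rangle_+],\qquad\text{and put}\quad \Lambda^*=\max_{|S|\le k}\Lambda(f(S)).$$
So $\Lambda(f(S))$ is the value of fixing $S$ in advance and launching it only for the items on which it is profitable.

**Example 1.** Take orthonormal embeddings, zero biases, fixed $\tau$ and $k=1$. User $u_1$ reaches each of $m^2$ followers with probability $2/m$, and $u_2$ reaches $m$ other followers surely. Vanilla IM prefers $u_1$. Yet $\Lambda(f(\{u_1\}))\le\|f(\{u_1\})\|_2=\sqrt5$, while $\Lambda(f(\{u_2\}))\ge\kappa\sqrt m$ by Lemma 2 below. Vanilla IM therefore loses a factor $\Omega(n^{1/4})$ even if it may cancel.

**Hardness of ROIM:** The next two theorems are proved in Section V. Our algorithm matches the first.

**Theorem 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and fix $\tau>0$. There is $c>0$ such that, for every polynomial-time computable $d=d(n)$ with $1\le d\le n$, no randomized polynomial-time algorithm has ratio $c\sqrt{\min\{d,K\}}$ on aligned instances of dimension $d$ with unit embeddings and zero biases. The same holds for orthonormal embeddings and zero biases, with ratio $c\sqrt K$. The hard networks are directed and have $k=n^{\Omega(1)}$.*

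**Theorem 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is $\gamma>0$ such that, for all constants $\tau,\beta,C>0$, no randomized polynomial-time algorithm has ratio $k^Cn^\gamma$ on any one of the following classes of instances with unit embeddings:*

*(a) $d=1$ and zero biases;*

*(b) all cosines at least $-\beta$ and zero biases;*

*(c) orthonormal embeddings and all biases at least $-\beta$.*

## IV. Our Algorithm

Section IV-A bounds $\mathrm{OPT}$ in terms of $\Lambda^*$. Section IV-B shows how to earn nearly half of $\Lambda^*$ without finding the set that attains it. We use the standard maximal inequality: if $\mathbb E e^{\lambda X_i}\le e^{\lambda^2v/2}$ for all $\lambda>0$ and $i\le M$, then
$$\mathbb E\max_{i\le M}X_i\le\sqrt{2v\ln M}.\tag{1}$$

### A. Estimating the Optimum

Call a distribution of opinions *favorable* if $\mathbb E[o_u\Psi(o)]\ge0$ for every user $u$ and every coordinatewise nondecreasing function $\Psi\ge0$.

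**Lemma 1.** *The opinions of an aligned instance are favorable. For every favorable distribution, $\Lambda$ is subadditive and coordinatewise nondecreasing on $\mathbb R^V_{\ge0}$.*

*Proof.* Put $\bar h_u=h_u/\|h_u\|$, $g_u=\langle\bar h_u,h_p\rangle$ and $c_{uv}=\langle\bar h_u,\bar h_v\rangle\in[0,1]$. Each $o_v$ is a nondecreasing function of the standard normal variable $g_v$. The vector $(g_v-c_{uv}g_u)_{v\in V}$ is independent of $g_u$. Hence, for nondecreasing $\Psi$,
$$t\mapsto\mathbb E[\Psi(o)\mid g_u=t]\quad\text{is nondecreasing.}\tag{2}$$
Two nondecreasing functions of $g_u$ have nonnegative covariance, so $\mathbb E[o_u\Psi(o)]\ge\mathbb E[o_u]\,\mathbb E[\Psi(o)]$. Since $b_u\ge0$, we have $\mathbb E[o_u]\ge0$, which proves the first claim.

Subadditivity follows from $(y+z)_+\le y_++z_+$. For monotonicity, let $0\le x\le y$ and take $\Psi(o)=\mathbf 1[\langle o,x\rangle>0]$, which is nondecreasing. Then
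$$\Lambda(y)\ge\mathbb E[\langle o,y\rangle\Psi(o)]=\Lambda(x)+\sum_u(y_u-x_u)\,\mathbb E[o_u\Psi(o)]\ge\Lambda(x).\qquad\blacksquare$$

Let $\bar o=\mathbb E[o]$ and $\|x\|_H=\|\sum_ux_u\bar h_u\|$. The next lemma shows that, despite the thresholding, $\|x\|_H$ controls both the launch value and the upper tail of the net spread.

**Lemma 2.** *In an aligned instance, for all $x\in\mathbb R^V_{\ge0}$ and $\lambda>0$:*

*(a) $\Lambda(x)\ge\kappa\|x\|_H$;*

*(b) $\mathbb E\exp(\lambda\langle o-\bar o,x\rangle)\le\exp(\pi\lambda^2\|x\|_H^2/4)$;*

*(c) $\|x\|_1\le\sqrt d\,\|x\|_H$.*

*Proof.* (a) Assume $\|x\|_H>0$ and let $Y=\langle g,x\rangle/\|x\|_H$, which is standard normal. The correlations $\rho_u=\mathbb E[g_uY]$ lie in $[0,1]$ and satisfy $\sum_ux_u\rho_u=\|x\|_H$.

Put $\theta_u=\tau/\|h_u\|\le\theta$. Since $b_u\ge0$, we have $o_u\ge\mathbf 1[g_u\ge\theta_u]-\mathbf 1[g_u\le-\theta_u]$. The symmetry $(g_u,Y)\mapsto(-g_u,-Y)$ then gives
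$$\mathbb E\big[o_u\mathbf 1[Y>0]\big]\ge\mathbb E\big[\mathbf 1[g_u\ge\theta_u]\operatorname{sgn}Y\big].$$
Given $g_u=t>0$, the variable $Y$ is normal with mean $\rho_ut\ge 0$ and variance at most $1$. By the concavity of $\Phi$ on $[0,\infty)$,
$$\mathbb E[\operatorname{sgn}Y\mid g_u=t]\ge2\Phi(\rho_ut)-1\ge\rho_u(2\Phi(t)-1)\ge0 .$$
As $\int_\theta^\infty(2\Phi(t)-1)\varphi(t)\,dt=\kappa$, we obtain $\mathbb E[o_u\mathbf 1[Y>0]]\ge\kappa\rho_u$. Therefore $\Lambda(x)\ge\mathbb E[\langle o,x\rangle\mathbf 1[Y>0]]\ge\kappa\|x\|_H$.

(b) Let $\zeta_u=\sqrt{\pi/2}\,g_u-(o_u-\bar o_u)$, a function of $g_u$ with mean zero. For every real $t$,
$$\operatorname{Cov}(o_u,\mathbf 1[g_u>t])\le2\Phi(t)(1-\Phi(t))\le\tfrac12e^{-t^2/2}=\sqrt{\pi/2}\;\mathbb E\big[g_u\mathbf 1[g_u>t]\big].$$
The first inequality uses $|o_u|\le1$. The second is equivalent to $(2\Phi(t)-1)^2\ge1-e^{-t^2/2}$, which compares the Gaussian measures of a square and its inscribed disc. Thus $\mathbb E[\zeta_u\mathbf 1[g_u>t]]\ge0$ for all $t$.

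Let $X=\langle o-\bar o,x\rangle$. By (2), $\mathbb E[e^{\lambda X}\mid g_u]$ is a bounded nondecreasing function of $g_u$. It is therefore almost surely a constant plus a nonnegative mixture of the indicators $\mathbf 1[g_u>t]$. It follows that $\mathbb E[\zeta_ue^{\lambda X}]\ge0$.

Now put $Z=\sqrt{\pi/2}\,\langle g,x\rangle=X+\sum_ux_u\zeta_u$. By convexity,
$$\mathbb E e^{\lambda Z}\ge\mathbb Ee^{\lambda X}+\lambda\sum_ux_u\,\mathbb E[\zeta_ue^{\lambda X}]\ge\mathbb Ee^{\lambda X}.$$
The left side equals $\exp(\pi\lambda^2\|x\|_H^2/4)$.

(c) We use the trace argument behind the Welch bound. Let $\Sigma=\sum_ux_u\bar h_u\bar h_u^{\top}$. Since $0\le c_{uv}\le1$,
$$\|x\|_H^2=\sum_{u,v}x_ux_vc_{uv}\ge\sum_{u,v}x_ux_vc_{uv}^2=\operatorname{tr}(\Sigma^2)\ge\frac{(\operatorname{tr}\Sigma)^2}{d}=\frac{\|x\|_1^2}{d}.\qquad\blacksquare$$

**Lemma 3.** *In an aligned instance, $\Lambda^*\ge\kappa$ and $\mathrm{OPT}\le2.1\,\kappa^{-1}\sqrt{\min\{d,K\}}\;\Lambda^*$.*

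*Proof.* Let $R=\max_{|S|\le k}\|f(S)\|_H$. Lemma 2(a) gives $R\le\Lambda^*/\kappa$. Moreover $R\ge1$, because $f_u(\{u\})=1$ and $\|x\|_H\ge\|x\|_2$ for $x\ge0$. This proves the first claim.

By Lemma 2(c), every feasible $S$ has $I_o(S)\le\|f(S)\|_1\le\sqrt d\,R$. Hence $\mathrm{OPT}\le\sqrt d\,\Lambda^*/\kappa$.

For the other bound, write $I_o(S)=\langle\bar o,f(S)\rangle+\langle o-\bar o,f(S)\rangle$. The first term is at most $\Lambda^*$. By Lemma 2(b) and (1), the expected maximum of the second term is at most $\sqrt{\pi K}\,R$. Since $\kappa\le1/4$ and $K\ge1$, we get $\mathrm{OPT}\le(\frac14+\sqrt\pi)\sqrt K\,\Lambda^*/\kappa$, and $\frac14+\sqrt\pi<2.1$. ∎

### B. Seed Selection

We sample $l$ live-edge graphs and let $\sigma_u(S)$ be the fraction in which $S$ reaches $u$. Each $\sigma_u$ is a coverage function, so it is monotone and submodular with $\sigma_u(\emptyset)=0$. Write $\sigma(S)=(\sigma_u(S))_{u\in V}$ and $\sigma(v\mid B)=\sigma(B\cup\{v\})-\sigma(B)$.

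The algorithm learns a distribution over users from training items. It rewards a user with the positive part of the marginal net spread, because a harmful seed can be dropped later. The shortlist is sampled from the learned distribution.

**Algorithm 1: ShortlistPrune**

*Input:* $G$, $k$, a sampler for the opinion distribution, and $\varepsilon\in(0,1)$.

*Before the item is known:*

1. Set $l=\lceil9n^2K/\varepsilon^2\rceil$, $T=\lceil k^2n^2\ln n/\varepsilon^2\rceil$ and $\eta=\frac1n\sqrt{8\ln n/T}$. Sample the $l$ live-edge graphs.
2. For $t=1,\dots,T$:
   - Let $\mu_t$ be the distribution on $V$ with $\mu_t(v)\propto\exp\big(\eta\sum_{j<t}r_j(v)\big)$.
   - Draw $v_1,\dots,v_k$ independently from $\mu_t$. Set $A_t=\{v_1,\dots,v_k\}$ and $B_t=\{v_1,\dots,v_{k-1}\}$.
   - Draw fresh training opinions $o^t$. Set $r_t(v)=\langle o^t,\sigma(v\mid B_t)\rangle_+$ for all $v\in V$.
3. Set $A=A_t$ for a uniformly random $t\in\{1,\dots,T\}$.

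*Given the opinions $o$ on the target item:*

4. Set $P=\{v\in A:\langle o,\sigma(v\mid A\setminus\{v\})\rangle>0\}$.
5. Return the set $S'\in\{\emptyset,A,P\}$ that maximizes $\langle o,\sigma(S')\rangle$.

**Theoretical Analysis:** In the next two lemmas, the live-edge graphs are fixed and the opinion distribution is favorable. Put
$$\Gamma(A)=\sum_{v\in A}\Lambda\big(\sigma(v\mid A\setminus\{v\})\big).$$
Step 4 removes many seeds at once, which can be harmful for a particular item. We first show that the interactions among these removals do no harm on average.

**Lemma 4.** *For every fixed $A$, the set $P$ of Step 4 satisfies $\mathbb E\langle o,\sigma(P)\rangle\ge\Gamma(A)$.*

*Proof.* Let $\Delta^v=\sigma(v\mid A\setminus\{v\})\ge0$. For $B\subseteq A$, define
$$\psi_u(B)=\sigma_u(B)-\sum_{v\in B}\Delta^v_u .$$
For $v\in A\setminus B$, submodularity gives $\sigma_u(v\mid B)\ge\Delta^v_u$. Thus $\psi_u$ is nondecreasing on the subsets of $A$. It is nonnegative because $\psi_u(\emptyset)=0$.

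Since every $\Delta^v$ is nonnegative, raising an opinion can only enlarge $P=P(o)$. So $o\mapsto\psi_u(P(o))$ is nonnegative and nondecreasing. By the definition of $P$,
$$\langle o,\sigma(P)\rangle=\sum_{v\in A}\langle o,\Delta^v\rangle_++\sum_{u\in V}o_u\,\psi_u(P(o)).$$
The first sum has expectation $\Gamma(A)$. Each term of the second has nonnegative expectation, because the distribution is favorable. ∎

**Lemma 5.** *For every $S$ with $|S|\le k$, the shortlist satisfies $\mathbb E[\Lambda(\sigma(A))+\Gamma(A)]\ge\Lambda(\sigma(S))-\varepsilon$.*

*Proof.* For any sequence of rewards in $[0,n]$, exponential weights with our choice of $\eta$ satisfy [23, Theorem 2.2]
$$\sum_{t\le T}r_t(v)\le\sum_{t\le T}\langle\mu_t,r_t\rangle+n\sqrt{T\ln n/2}\qquad\text{for all }v\in V.$$
The right side is nonnegative. Summing over $v\in S$ and using the choice of $T$ gives
$$\frac1T\sum_t\sum_{v\in S}r_t(v)\le\frac kT\sum_t\langle\mu_t,r_t\rangle+\varepsilon.\tag{3}$$

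Fix a round $t$. Monotonicity and submodularity give the coordinatewise bound $\sigma(S)\le\sigma(A_t)+\sum_{v\in S}\sigma(v\mid B_t)$. We apply $\Lambda$, using Lemma 1. As $o^t$ is independent of $B_t$,
$$\Lambda(\sigma(S))\le\mathbb E\,\Lambda(\sigma(A_t))+\mathbb E\sum_{v\in S}r_t(v).\tag{4}$$

Next, $\Gamma(A_t)\ge\sum_{i\le k}\Lambda(\sigma(v_i\mid\{v_j:j\ne i\}))$. Indeed, a user drawn once contributes equally to both sides, and a user drawn more than once contributes zero to the right. The draws are exchangeable, so
$$\mathbb E\,\Gamma(A_t)\ge k\,\mathbb E\,\Lambda(\sigma(v_k\mid B_t))=k\,\mathbb E\langle\mu_t,r_t\rangle.\tag{5}$$
Averaging (4) and (5) over $t$ and taking expectations in (3) proves the lemma. ∎

**Theorem 3.** *For every network and every favorable opinion distribution, Algorithm 1 satisfies $\mathbb E[I_o(S')]\ge\frac12\Lambda^*-\varepsilon$.*

*Proof.* Let $\xi=\max_{|S|\le k}\|\sigma(S)-f(S)\|_1$. Hoeffding's lemma and (1), applied to each user, give
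$$\mathbb E\xi\le n\sqrt{(K+\ln2)/(2l)}\le n\sqrt{K/l}\le\varepsilon/3 .$$
Let $S^\circ$ attain $\Lambda^*$, so that $\Lambda(\sigma(S^\circ))\ge\Lambda^*-\xi$. Step 5 ensures
$$\langle o,\sigma(S')\rangle\ge\tfrac12\big(\langle o,\sigma(A)\rangle_++\langle o,\sigma(P)\rangle\big).$$
The target opinions are independent of Steps 1–3. By Lemmas 4 and 5, given the live-edge graphs, the right side has expectation at least $\frac12(\Lambda^*-\xi-\varepsilon)$. Finally, $I_o(S')\ge\langle o,\sigma(S')\rangle-\xi$. The total expected loss is at most $\frac32\mathbb E\xi+\frac\varepsilon2\le\varepsilon$. ∎

**Theorem 4.** *On every aligned instance, Algorithm 1 with $\varepsilon=\kappa/20$ has ratio at most*
$$\frac5\kappa\sqrt{\min\{d,\ k\ln(en/k)\}} .$$

*Proof.* Lemma 1, Theorem 3 and $\Lambda^*\ge\kappa$ give $\mathbb E[I_o(S')]\ge0.45\,\Lambda^*$. Now apply Lemma 3 and $2.1/0.45<5$. ∎

For unit embeddings and the value $\tau=0.5$ used in [2], the constant $5/\kappa$ is below $24$. Each training round takes $O(nd+nl(n+|E|))$ time, and a target item takes $O(nd+kl(n+|E|))$ time. The total is polynomial in the input size and $1/\kappa$, hence polynomial whenever $\theta$ is bounded. Steps 1–3 are run only once for the whole catalog.

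## V. Lower Bounds

Section V-A prepares a gap problem, and Sections V-B and V-C prove Theorems 1 and 2. Both proofs produce instances in which $\mathrm{OPT}$ is either large or small. This suffices for the following reason. The expected value of an algorithm can be estimated within $1/3$, with high constant probability, by $O(n^2)$ independent trials. Each trial draws an item, runs the algorithm and simulates one cascade. All asymptotic statements refer to sufficiently large inputs.

### A. Setup

We use the following theorem of Dinur, Fischer, Kindler, Raz and Safra [19]. There is a constant $Q$ for which the problem below is NP-hard. The input is a system of quadratic equations of size $N$ over a finite field $\mathbb F$ with $\log|\mathbb F|=\Theta(\sqrt{\log N})$, and each equation has at most $Q$ variables. One must distinguish satisfiable systems (YES) from those in which every assignment satisfies at most a $2/|\mathbb F|$ fraction of the equations (NO).

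A *label* is a pair consisting of a variable and a value. Enlarging $N$ polynomially, we may assume that there are at most $N$ labels. The *weight* $\nu$ of a label is $1/Q$ times the fraction of equations containing its variable, and weights of sets are sums. The labels of an assignment have total weight at most $1$.

A *test* is a tuple of equations. A *witness* of a test is a set of labels, one for each variable occurring in the test, that satisfies all its equations. A set of labels *supports* a test if it contains a witness.

**Lemma 6.** *In randomized polynomial time one can list $k=N^3$ tests, together with all their witnesses, so that the following holds. In the YES case, some label set of weight at most $1$ supports all tests. In the NO case, with probability $1-o(1)$, every label set of weight at most $4\ln N$ supports fewer than $N$ tests.*

*Proof.* Draw the tests independently, each consisting of $t=\lceil6(Q+1)\ln N/\ln|\mathbb F|\rceil$ independent uniform equations. A test has at most $|\mathbb F|^{Qt}=N^{O(1)}$ candidate witnesses, which we enumerate. In the YES case, a satisfying assignment supports all tests.

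In the NO case, fix a label set $L$ with $\nu(L)\le4\ln N$, and let $z=(|\mathbb F|/2)^{1/(Q+1)}$. The variables of a random equation carry $Q\nu(L)$ labels of $L$ on average. So at most a $4Q\ln N/z$ fraction of the equations carry more than $z$ labels.

Give each variable a uniformly random value among its labels in $L$, if it has any. Every supported equation carrying at most $z$ labels is then satisfied with probability at least $z^{-Q}$. Such equations therefore form a fraction at most $2z^Q/|\mathbb F|=1/z$. In total, the fraction of equations supported by $L$ is at most
$$(4Q\ln N+1)/z\le|\mathbb F|^{-1/(2Q+2)},$$
since $|\mathbb F|$ grows faster than every power of $\ln N$.

Thus $L$ supports each test with probability at most $N^{-3}=1/k$. It supports $N$ or more tests with probability at most $\binom kNk^{-N}\le1/N!$. A union bound over the at most $2^N$ label sets finishes the proof. ∎

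### B. Aligned Instances

*Proof of Theorem 1.* The idea is to let each seed choose freely which of a few blocks of users to activate. Seeds that use too many labels wake a hub, which activates every block and makes those choices worthless.

**Network:** Put $q=\lceil\ln N\rceil$, $J=kq$ and $W=(k+N+1)^2$. The budget is $k$, and the users are as follows.

- There are $J$ *blocks*, each of $W$ users with no outgoing edges. Each test owns $q$ blocks.
- One *hub* has edges of probability $1$ to all block users.
- Each label is a user, with an edge to the hub whose probability is half the weight of the label.
- There is a *selector* for each test, each witness of that test, and each subset of the test's blocks. It has edges of probability $1$ to the labels of the witness and to all users in those blocks.

Then $n=N^{O(1)}$. Hence $k=n^{\Omega(1)}$ and $K\le C_0J$ for an absolute constant $C_0\ge1$.

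**Embeddings:** All biases are zero. For a prescribed dimension $d$, put $m=\min\{d,J\}$ and distribute the blocks as evenly as possible among the basis vectors $e_1,\dots,e_m$. Each block user gets the vector of its block, and every other user gets $e_1$. In this case put $a=W$. For the orthonormal version, give every user a separate basis vector, and put $m=J$ and $a=\sqrt W$.

Let $Y_j$ be the sum of the opinions in block $j$, and let $Y=\sum_jY_j$. In both versions $\mathbb EY=0$, and
$$\mathbb E(Y_j)_+\ge\kappa a,\qquad\mathbb E\max_j|Y_j|\le a\sqrt{2\ln(2J)},\qquad\mathbb EY^2\le2a^2J^2/m.\tag{6}$$
The first bound is Lemma 2(a). For the prescribed dimension, the other two hold because $|Y_j|\le W$ and each basis vector carries at most $2J/m$ blocks. For the orthonormal version, they follow from independence, Hoeffding's lemma and (1).

For any seed set $S$ with $|S|\le k$, let $\alpha$ be the probability that the hub stays inactive. Let $U$ be the set of blocks named by the selectors in $S$. A non-seed block user is activated with probability $1$ if its block is in $U$, and with probability $1-\alpha$ otherwise. Non-seed selectors are never activated. The seeds, labels and hub number at most $k+N+1\le a$. Hence
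$$\Big|I_o(S)-(1-\alpha)Y-\alpha\sum_{j\in U}Y_j\Big|\le a.\tag{7}$$

**YES Case:** Fix one witness of each test inside the label set of Lemma 6. For a given item, seed for each test the selector that has this witness and names exactly those of the test's blocks with $Y_j>0$. The activated labels do not depend on the item, so neither does $\alpha$. A union bound gives $\alpha\ge1/2$. By (6), (7) and $\mathbb EY=0$,
$$\mathrm{OPT}\ge\kappa aJ/2-a\ge\kappa aJ/3 .$$

**NO Case:** Assume the conclusion of Lemma 6. For a seed set $S$, let $L$ be the union of the witnesses of its selectors. If $\nu(L)>4\ln N$, then $\alpha\le e^{-\nu(L)/2}\le N^{-2}$, so $\alpha|U|\le J/N^2=Nq$. Otherwise the selectors belong to fewer than $N$ tests, so $|U|\le Nq$. In either case, (7) gives
$$I_o(S)\le|Y|+Nq\max_j|Y_j|+a$$
for every feasible $S$ and every item. By (6) and $J/\sqrt m\ge\sqrt J\ge N^{3/2}$,
$$\mathrm{OPT}\le\sqrt2\,\frac{aJ}{\sqrt m}+a\Big(Nq\sqrt{2\ln(2J)}+1\Big)\le\frac{2aJ}{\sqrt m}.$$

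An algorithm with ratio at most $\kappa\sqrt m/12$ earns at least $4aJ/\sqrt m$ in the YES case and at most $2aJ/\sqrt m$ in the NO case. Estimating its value would place NP in BPP. We have $\min\{d,K\}\le C_0m$ for the prescribed dimension and $K\le C_0m$ for the orthonormal version. So $c=\kappa/(12\sqrt{C_0})$ proves the theorem. ∎

### C. Instances That Are Not Aligned

*Proof of Theorem 2.* There are constants $1/2\le c_0<c_1\le1$ for which it is NP-hard to decide whether the maximum cut of a graph contains at least a $c_1$ fraction or at most a $c_0$ fraction of its edges [20]. Let $H$ be such a graph, and let the budget $k$ be its number of vertices.

Put $t=\lceil C'\ln k\rceil$, with the constant $C'$ chosen below. Draw $M=\lceil10k\,c_0^{-t}\rceil$ independent uniform $t$-tuples of edges. For $S\subseteq V(H)$, let $Z(S)$ count the tuples all of whose edges are cut by $S$. By Chernoff bounds and a union bound over the $2^k$ sets, with probability $1-o(1)$,
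$$\max Z\ge5k(c_1/c_0)^t\ \text{ in the YES case},\qquad\max Z\le22k\ \text{ in the NO case}.$$

Write $y_v=\mathbf 1[v\notin S]$. The indicator that an edge $uv$ is cut equals $y_u+y_v-y_uy_v-y_uy_v$. The product over a tuple expands into $4^t$ monomials with signs $\pm1$, and these signs sum to zero. The monomial on a vertex set $R$ equals $1-\mathbf 1[S\cap R\ne\emptyset]$. Thus, with $J=4^tM$, we obtain sets $R_j$ and signs $\chi_j$ such that
$$Z(S)=\sum_{j\le J}\chi_j\,\mathbf 1[S\cap R_j\ne\emptyset].$$

The network consists of $V(H)$ and $J$ blocks of $W=J^2$ users each. Every vertex of $R_j$ has edges of probability $1$ to all users in block $j$. Users in block $j$ have sign $\chi=\chi_j$, and vertices of $H$ have sign $\chi=1$. We may assume $\beta\le1$.

- For (b), a user $u$ of sign $\chi$ gets $h_u=\chi\sqrt\beta\,e_0+\sqrt{1-\beta}\,e_u$, where $e_u$ is a private basis vector.
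- For (a), use the same construction with $\beta=1$, which needs only the coordinate $e_0$.
- For (c), take $h_u=e_u$ and $b_u=\chi\beta$.

In (a) and (b), condition on the $e_0$-coordinate of the item. The opinions are then independent, and a user of sign $\chi$ has mean opinion $\chi\omega$, where $\omega$ is a function of that coordinate. In (c), the same holds with a positive constant $\omega$. In every case $\mathbb E\omega_+$ is a positive constant depending only on $\tau$ and $\beta$.

The block sums $Y_j$ satisfy $\mathbb E\sum_j|Y_j-W\chi_j\omega|\le J\sqrt W=W$. The seeds themselves contribute at most $k\le W$ in absolute value. Therefore
$$\mathbb E\max_{|S|\le k}\big|I_o(S)-W\omega\,Z(S\cap V(H))\big|\le2W.$$
Since $Z\ge0$ and $Z(\emptyset)=0$, this gives $|\mathrm{OPT}/W-\mathbb E[\omega_+]\max Z|\le2$.

The values of $\mathrm{OPT}$ in the two cases thus differ by a factor $\Omega((c_1/c_0)^t)$, while $n=k+J^3=O(k^3\,512^t)$. Fix $\gamma>0$ with $512^\gamma<c_1/c_0$. For a large enough constant $C'$, the gap exceeds $2k^Cn^\gamma$, and the construction has polynomial size. An algorithm with ratio $k^Cn^\gamma$ would therefore distinguish the two cases. ∎

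## VI. Conclusion

We studied OIM on an arbitrary network when the item vector is Gaussian. For aligned instances with a bounded neutral zone, learning one shortlist and pruning it for each item achieves ratio $O(\sqrt{\min\{d,k\ln(en/k)\}})$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this is optimal up to a constant on directed networks with polynomially large budgets, and both alignment conditions are needed. We have not optimized the running time or the dependence on $\theta$. It remains open whether better ratios are possible for slowly growing budgets, or when the edge probabilities are themselves the cosine similarities of the users.
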